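# Best-Case Resolution Lower Bounds for Local SAT Encodings of Bounded Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded fitting learns a smallest description logic concept by asking a SAT solver, for $k=1,2,\ldots$, whether a concept with $k$ nodes fits the examples. We prove an unconditional lower bound on the *best-case* cost of these calls. Suppose that the database has $n$ individuals and that the examples are fitted by some concept of role depth $d$, of any size, built from the operators available at stage $k$. If no concept with $k$ nodes fits, then a resolution-based solver needs time $2^{\Omega(k^{1/(d+2)}/\log^4 n)}$ to establish this. The bound holds for all *local* encodings that admit every shape of syntax tree. These include the encoding that Funk, Jung and Voellmer describe for $\mathcal{ALCQI}(f)$, with their bisimulation preprocessing and their parallelization. Clauses that relate the labels of different nodes are not covered. The exponent rises to $1/(d+1)$ for a single positive example, and to $1/d$ for one example of each kind when $d\ge1$. We construct $\mathcal{ALC}$ inputs showing that these two exponents are optimal.

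## 1 Introduction

In concept learning, one is given a database $I$ with positive examples $P$ and negative examples $N$, and looks for a description logic concept that holds at all of $P$ and none of $N$. *Bounded fitting* tries the sizes $k=1,2,\ldots$ in turn, using a SAT solver at each stage [ten Cate et al., 2023; Funk et al., 2025]. Before it returns a concept of size $s$, the solver must therefore prove that no concept of size $s-1$ fits.

Funk et al. [2026] extend this approach to $\mathcal{ALCQI}(f)$, which adds number restrictions, inverse roles, and feature comparisons to $\mathcal{ALC}$. They show that a single stage is NP-complete, give a SAT encoding, and speed it up in two ways: they replace the database by a bisimulation quotient, and they distribute the topologies of syntax trees over several threads. We ask how far such improvements can go. NP-completeness does not answer this, since it leaves open that the solver finds large concepts quickly on benign data.

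We make three contributions. First, we show that at fixed role depth no data is benign in this sense, as long as the encoding is *local* and the solver is based on resolution. Roughly, locality means that once the topology is fixed, a node interacts with its successors only through their extensions. Suppose that all stages use the same operators and that no shape of syntax tree is excluded. If $I$ has $n$ individuals and some concept of role depth $d$ over these operators fits, then returning a concept of size $s$ takes time
$$2^{\Omega(s^{1/(d+2)}/\log^4 n)}.$$
This holds for every such input and under arbitrary symmetry breaking on topologies. It needs no complexity assumption.

Second, we prove the result on resolution that underlies this bound. Funk et al. compute in polynomial time a fitting concept that defines a union of bisimulation classes. This concept is large, but it consists of few layers of long conjunctions and disjunctions. We show that, in a local encoding, a refutation of length $S\ge n$ cannot rule out that a disjunction of *any* length is expressed by $O(\log^4 n\cdot\log S)$ disjuncts. The disjuncts may overlap arbitrarily, and the result can be applied layer by layer. So the solver cannot quickly rule out that the large concept has a small syntax tree.

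Third, we determine the exponent in two cases. It improves to $1/(d+1)$ if $|P|=1$, and to $1/d$ if $|P|=|N|=1$ and $d\ge1$. We give $\mathcal{ALC}$ inputs and a local encoding that attain both exponents.

The appendix contains all proofs that are not given in the main text.

**Related Work.** Worst-case hardness of finding smallest fittings is shown in [Martens and Groote, 2023; Funk et al., 2025; 2026]. The results closest to ours concern the provability of circuit lower bounds. Razborov [1998] relates this question to the weak pigeonhole principle by means of a DNF with too few terms, and this idea is our starting point. Raz [2004] and Razborov [2004] obtain resolution lower bounds for every Boolean function given by its truth table. For $\nu$ variables and circuit size $k$, the latter bound is $\exp(\Omega(k/\nu^3))$, which is stronger than ours in that setting. Austrin and Risse [2023] prove sum-of-squares degree bounds for every function.

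These bounds need $k$ to exceed a polynomial in $\nu$. In concept learning, the data is partial and has roles, and describing even one example may take more than $k$ nodes. Our bound does not depend on the signature. This requires passing from the disjoint terms of a DNF to arbitrary set systems.

The random thresholds and the dimension count in our proof come from the pseudo-width method of Razborov [2003]; see also [de Rezende et al., 2020; Khaniki et al., 2026]. To handle overlaps, we add a sampling step at all scales in the spirit of Valiant and Vazirani [1986].

## 2 Background

A *database* $I$ is a finite set of facts $A(a)$ and $r(a,b)$, with $A$ a concept name and $r$ a role name. We write $\mathsf{adom}(I)$ for its set of individuals and assume $n=|\mathsf{adom}(I)|\ge2$. Logarithms are binary.

A *concept* is a syntax tree over a set $\mathcal V$ of *labels*. For $\mathcal{ALC}$, the labels are $\top,\bot,\neg,\sqcap,\sqcup$, the concept names of $I$, and $\exists r,\forall r$ for the role names of $I$. For $\mathcal{ALCQ}$, we add $({\ge}\,q\ r)$ and $({\le}\,q\ r)$ for all $0\le q\le g$, where the bound $g$ is arbitrary. A label $v$ of arity $p$ maps subsets $X_1,\ldots,X_p$ of $\mathsf{adom}(I)$ to a subset $v(X_1,\ldots,X_p)$ in the usual way. For instance, $({\le}\,q\ r)(X)$ consists of the individuals with at most $q$ $r$-successors in $X$. This defines the extension $C^I$ of a concept $C$.

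The *size* of $C$ is its number of nodes. Its *role depth* is the largest number of role labels on a branch. Given nonempty $P,N\subseteq\mathsf{adom}(I)$, a set $X$ *fits* if $P\subseteq X$ and $N\cap X=\emptyset$, and $C$ fits if $C^I$ does.

Funk et al. [2026] handle $\mathcal{ALCQI}(f)$ by adding role names for inverse roles and concept names for selected feature comparisons, and then taking a quotient. Throughout, $I$ is the database that results from these steps. They need no separate treatment, as we allow every database.

**SAT Encodings.** We spell out the encoding outlined in [Funk et al., 2026, Section 5.1]. The nodes are $1,\ldots,k$. Variable $x_{i,v}$ says that node $i$ has label $v$, and $z_{i,a}$ says that $a$ is in the extension of node $i$. For $i<j$, variable $y_{1,i,j}$ says that $j$ is the only successor of $i$, and $y_{2,i,j}$ says that the successors of $i$ are $j$ and $j+1$. There are four groups of clauses.

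- **(E1)** A *topology constraint*. This is any CNF over the $y$-variables and auxiliary variables of its own whose models describe trees on $\{1,\ldots,k\}$ with root $1$.
- **(E2)** The clauses $\bigvee_v x_{i,v}$ and $\neg x_{i,v}\vee\neg x_{i,v'}$ for $v\ne v'$. In addition, for $p\in\{1,2\}$, the clause $\neg x_{i,v}\vee\bigvee_j y_{p,i,j}$ if $v$ has arity $p$, and the clauses $\neg x_{i,v}\vee\neg y_{p,i,j}$ otherwise.
- **(E3)** Clauses saying that $z_{i,a}$ has the value prescribed by $v$. They are guarded by $x_{i,v}$, and also by $y_{p,i,j}$ if $v$ has arity $p\ge1$. Only number restrictions use auxiliary variables: each of their cardinality constraints has its own sequential counter [Sinz, 2005].
- **(E4)** The unit clauses $z_{1,a}$ for $a\in P$ and $\neg z_{1,a}$ for $a\in N$.

A *shape* is an unordered rooted tree in which every node has at most two successors. A topology constraint *admits* a shape if one of its models describes a tree of that shape. Symmetry breaking on topologies removes numberings but keeps all shapes. Under parallelization, each shape is admitted by some thread.

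Our lower bound uses only the following property. We write $z_i:=X$ for the assignment that makes $z_{i,a}$ true exactly if $a\in X$.

**Definition 1.** A CNF is *local on* a shape $T$ if some partial assignment turns it into $\gamma\wedge\bigwedge_{i\in T}\varphi_i$ such that the following hold for pairwise disjoint sets of variables $V_i\supseteq\{z_{i,a}\mid a\in\mathsf{adom}(I)\}$.

- **(L1)** $\varphi_i$ mentions only $V_i$ and variables $z_{j,a}$ with $j$ a successor of $i$.
- **(L2)** If $i$ has successors $j_1,\ldots,j_p$, then for all labels $v$ of arity $p$ and all sets $X_1,\ldots,X_p$, the formula $\varphi_i$ is satisfiable under $z_{j_1}:=X_1,\ldots,z_{j_p}:=X_p$ and $z_i:=v(X_1,\ldots,X_p)$.
- **(L3)** If $i$ has two successors $j,j'$, then the variables of $V_i$ other than the $z_{i,a}$ can be fixed so that each remaining clause of $\varphi_i$ is, for some $a$, a consequence of $z_{i,a}\leftrightarrow(z_{j,a}\vee z_{j',a})$ over these three variables.
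- **(L4)** $\gamma$ shares with the sets $V_i$ only the $z$-variables of the root, and it is satisfiable whenever these are set to a fitting set.

Condition (L4) also covers approximate fitting, where $\gamma$ demands a certain number of correctly classified examples. There, one takes for $P,N$ the examples classified correctly by some concept that meets the demand.

**Lemma 1.** *The encoding (E1)–(E4) is local on every shape that its topology constraint admits.*

**Resolution.** A *derivation* from a CNF $\psi$ is a sequence of clauses. Each clause $K$ either contains a clause of $\psi$, or has earlier *premises* $K_0\subseteq K\cup\{x\}$ and $K_1\subseteq K\cup\{\neg x\}$ for a *pivot* variable $x$. The premises may coincide. A *refutation* is a derivation that ends in the empty clause. We call $\psi$ *$S$-hard* if it has no refutation of length at most $S$. Satisfiable formulas are $S$-hard, and so is every formula that has an $S$-hard restriction.

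A solver is *resolution-based* if it reads its input and every run of $t$ steps that reports unsatisfiability yields a refutation of length $t^{O(1)}$. This holds for clause learning with arbitrary heuristics and restarts [Beame et al., 2004].

We use the following form of the projection argument behind feasible interpolation [Pudlák, 1997].

**Lemma 2.** *Let $\psi$ be $S$-hard with variables in $V$, and let $\pi$ be a refutation, of any formula, of length at most $S$. Then some clauses of $\pi$ can be marked as* safe for $\psi$ *such that:*

1. *the empty clause is safe;*
2. *no safe clause contains a clause of $\psi$;*
3. *if a safe clause is derived with pivot $x$, then one of its premises is safe, and both are if $x\notin V$.*

*Consequently, the conjunction of two variable-disjoint $S$-hard formulas is $S$-hard.*

## 3 A Lower Bound for Inputs with Shallow Fittings

Let $e\in\{0,1,2\}$ be the number of sets among $P,N$ that have more than one element.

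**Theorem 1.** *There is an absolute constant $c$ with the following property. Suppose that some concept over $\mathcal V$ of role depth at most $d$ fits $P,N$ in $I$, where $d+e\ge1$. Let $S\ge n$ and*
$$k\ge(c\cdot\log^4n\cdot\log S)^{d+e}.$$
*Then there is a shape $T$ with $k$ nodes such that every CNF that is local on $T$ is $S$-hard.*

The fitting concept may have any size, and it need not be the one that bounded fitting returns. It must, however, use only the labels of the stage in question. This matters if the available numbers or feature thresholds grow from stage to stage.

**Corollary 1.** *Let $I,P,N,\mathcal V,d$ be as in Theorem 1. Suppose that stage $k$ is rejected by calls to a resolution-based solver, and that for each shape with $k$ nodes, the formula of some call is local on that shape. Then one of the calls takes time*
$$2^{\Omega(k^{1/(d+e)}/\log^4n)},\qquad\text{and also}\qquad 2^{\Omega(k^{1/(5(d+e))})}.$$
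*In particular, if all stages use the same labels and are handled in this way, and a concept of size $s\ge2$ is returned, then these bounds hold with $k=s-1$.*

*Proof.* If all calls take at most $t$ steps, then all their formulas have refutations of length at most $S=t^{O(1)}$. We can take $S\ge n$, since the formulas have at least $n$ variables. Theorem 1 gives $k<(c\log^4n\log S)^{d+e}\le(c\log^5S)^{d+e}$. ∎

To prove Theorem 1, fix $S\ge n$ and a CNF that is local on some shape. For a node $i$, let $\psi_i$ be the conjunction of all $\varphi_j$ with $j$ in the subtree rooted at $i$. Let $\psi_i[X]$ be its restriction by $z_i:=X$.

**Definition 2.** A set $X\subseteq\mathsf{adom}(I)$ is *plausible at* $i$ if $\psi_i[X]$ is $S$-hard.

A plausible set need not be the extension of any labeling of the subtree. Still, plausible sets can be combined like extensions.

**Lemma 3.** *If $X_1,\ldots,X_p$ are plausible at the $p$ successors of $i$, respectively, and $v$ has arity $p$, then $v(X_1,\ldots,X_p)$ is plausible at $i$.*

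*Proof.* Set the $z$-variables of the successors to $X_1,\ldots,X_p$ and satisfy $\varphi_i$ using (L2). What remains is a conjunction of at most two $S$-hard formulas. They are variable-disjoint by (L1), so Lemma 2 applies. ∎

By induction, $\emptyset$ and $\mathsf{adom}(I)$ are plausible at every node. Taking a union with $\emptyset$, we see that a set plausible at one successor of a binary node is plausible at that node.

The central step concerns long unions. A *comb with $W$ teeth* consists of a leaf $p_0$ and binary nodes $p_1,\ldots,p_W$. The successors of $p_h$ are $p_{h-1}$ and the root of a further subtree, called *tooth* $h$. The root of the comb is $p_W$.

**Lemma 4.** *There is a number $W=O(\log^4n\cdot\log S)$, depending only on $n$ and $S$, with the following property. If every set in a family $\mathcal F$ is plausible at every tooth of a comb with $W$ teeth, then $\bigcup\mathcal F$ is plausible at the root of the comb.*

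For pairwise disjoint sets, this is a form of the weak pigeonhole principle, with the sets as pigeons and the teeth as holes. For overlapping sets, one variable $z_{p_h,a}$ says that one of many pigeons sits in one of the first $h$ holes, and a clause may contain many such variables. We distribute the sets randomly over blocks of teeth so that, in each block, a few teeth witness all such statements needed to falsify a clause. The pseudo-width method can then be applied to the other teeth.

*Proof of Theorem 1.* We define atoms and classes by induction on $\ell$. The *$\ell$-atoms* are the sets $A^I$ for concept names $A$ and, if $\ell\ge1$, the sets $v(Z)$ for role labels $v$ and $(\ell-1)$-classes $Z$. Two individuals are in the same *$\ell$-class* if they belong to the same $\ell$-atoms.

We claim that the extension of a concept of role depth at most $\ell$ is a union of $\ell$-classes. The only nontrivial case of the induction is a role label applied to a concept $C$ whose extension is a union of $(\ell-1)$-classes. Count successors up to a cap, which is $1$ for $\mathcal{ALC}$ and $g+1$ for $\mathcal{ALCQ}$. Individuals in the same $\ell$-class have the same capped number of $r$-successors in each $(\ell-1)$-class. They therefore have the same capped number in $C^I$ and in its complement, and no role label distinguishes them.

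Write $\bullet$ for a leaf, $\mathsf u(T)$ for a unary node above $T$, and $(T,T')$ for a binary node above $T$ and $T'$. Let $\mathsf{comb}(T)$ be the comb with a copy of $T$ at each of its $W$ teeth, for $W$ from Lemma 4. Put
$$\mathsf A_0=\bullet,\qquad \mathsf B_\ell=(\mathsf A_\ell,\mathsf u(\mathsf A_\ell)),\qquad \mathsf C_\ell=\mathsf u(\mathsf{comb}(\mathsf B_\ell)),\qquad \mathsf A_{\ell+1}=(\bullet,\mathsf u(\mathsf C_\ell)).$$
By induction on $\ell$, the following hold at the root of every subtree of the given shape.

- At $\mathsf A_\ell$, all $\ell$-atoms are plausible, by Lemma 3.
- At $\mathsf B_\ell$, all $\ell$-atoms and their complements are plausible, by Lemma 3.
- At $\mathsf C_\ell$, every $\ell$-class $Z$ is plausible. Indeed, the complement of $Z$ is the union of the $\ell$-atoms and complements of $\ell$-atoms that are disjoint from $Z$. Apply Lemma 4, and then Lemma 3 with $\neg$.

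We have $|\mathsf A_{\ell+1}|=|\mathsf C_\ell|+3=W(2|\mathsf A_\ell|+3)+5\le10W|\mathsf A_\ell|$, and thus $|\mathsf A_\ell|\le(10W)^\ell$.

Since a concept of role depth at most $d$ fits, no $d$-class meets both $P$ and $N$. We choose a fitting set $X$ and a shape $T_0$ at whose root it is plausible.

- If $e=0$, some $d$-atom or its complement fits. Take $T_0=\mathsf B_d$.
- If $e=1$, let $X$ be the class of the only positive example, or the complement of the class of the only negative example. Take $T_0=\mathsf C_d$ or $T_0=\mathsf u(\mathsf C_d)$, respectively.
- If $e=2$, let $X$ be the union of the classes that meet $P$. Take $T_0=\mathsf{comb}(\mathsf C_d)$ and use Lemma 4.

In all cases, $|T_0|+2\le6(10W)^{d+e}\le(60W)^{d+e}$, which is at most $k$ for a suitable constant $c$. Let $T=(T_0,T_1)$, where $T_1$ is a path with $k-|T_0|-1$ nodes. In every CNF that is local on $T$, the set $X$ is plausible at the root. Setting the $z$-variables of the root to $X$ and satisfying $\gamma$ by (L4) gives an $S$-hard restriction. ∎

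## 4 Optimality of the Exponent

We now show that the exponent $1/(d+e)$ cannot be raised when $e\le1$.

**Theorem 2.** *There are topology constraints $\tau_k$, admitting all shapes with $k$ nodes, with the following property. Let $w\ge2$, $d\ge0$, and $e\in\{0,1\}$ with $d+e\ge1$. Then there is an input with $n=(d+1)(w+1)$, $|P|=1$, and $|N|=w^e$ such that:*

1. *the least size $s$ of a fitting $\mathcal{ALC}$ concept satisfies $w^{d+e}\le s\le3w^{d+e}$, and it is attained at role depth $d$;*
2. *for every $k<s$, the $\mathcal{ALC}$ encoding (E1)–(E4) with $\tau_k$ has a refutation of length at most $(d+1)\,k^2\,2^{O(w)}$.*

The input forces nested conjunctions with $w$ conjuncts each, and $\tau_k$ provides variables for the sizes of subtrees. The refutation formalizes a counting argument of the kind used in formula size games [Hella and Vilander, 2019].

For fixed $d$ and $k=s-1$, Theorems 1 and 2 place the length of a shortest refutation between $2^{\Omega(w/\log^4w)}$ and $2^{O(w)}$, where $w=\Theta(k^{1/(d+e)})$.

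They also locate the role depth at which easy inputs appear. If $n$ is polynomial in $k$, the first bound of Corollary 1 is superpolynomial in $k$ whenever $d+2\le\log k/(6\log\log k)$. On the other hand, Theorem 2 with $w=d$ gives refutations of length polynomial in $s$ at role depth $O(\log s/\log\log s)$.

## 5 Conclusion

With a local encoding, a fixed set of labels, and a resolution-based solver, bounded fitting needs time exponential in a power of the size of its output, on every input that has a fitting of a given constant role depth. Bisimulation quotients, symmetry breaking on topologies, and splitting by topology do not remove this bound. The result is asymptotic, and its constants say nothing about the sizes of about ten reached in current experiments.

The theorem leaves several routes to faster algorithms. One can give up proving minimality, use a solver that goes beyond resolution, or use a non-local encoding. Examples of the last are clauses that forbid patterns of labels across nodes, and counters that are defined on the extension of every node regardless of its parent. We do not know whether these avoid the bound. For arbitrary $P$ and $N$, it also remains open where between $1/(d+2)$ and $1/(d+1)$ the optimal exponent lies.

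## A Proofs for Section 2

*Proof of Lemma 1.* Fix a model of the topology constraint that describes a tree of the given shape. This satisfies (E1) and all clauses of (E3) whose guard names the wrong successors. Let $\gamma$ be (E4), and let $\varphi_i$ consist of the remaining clauses of (E2) and (E3) for node $i$. Let $V_i$ contain the variables $x_{i,v}$, the variables $z_{i,a}$, and the counter variables of these clauses.

Conditions (L1) and (L4) are immediate. For (L2), select the label $v$. The cardinality constraints with a true guard then hold, so their counters can be satisfied. For (L3), select $\sqcup$, which falsifies the guards of all other labels. ∎

The proof also works if only the overflow clauses of a sequential counter carry the guard. Its other clauses are satisfied, whatever the inputs are, by the register values that arise when all inputs are true. So the registers of a counter with a false guard can be fixed to these values.

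*Proof of Lemma 2.* Let $K^V$ be the set of literals of $K$ over $V$. Let $\mathcal D$ be the least subset of $\{K^V\mid K\in\pi\}$ that includes $K^V$ whenever $K^V$ contains a clause of $\psi$ or can be derived in one step from premises in $\mathcal D$. In a suitable order, $\mathcal D$ is a derivation from $\psi$ of length at most $S$. Hence it does not include the empty clause.

Call $K$ safe if $K^V\notin\mathcal D$. Points 1 and 2 are clear. For Point 3, let $K$ have premises $K_0,K_1$ and pivot $x$. If $K_0^V$ and $K_1^V$ are in $\mathcal D$, then so is $K^V$. If $x\notin V$, then both are subsets of $K^V$, so one of them being in $\mathcal D$ suffices.

For the last statement, suppose that the conjunction has a refutation of length at most $S$. A pivot belongs to at most one of the two formulas. Starting from the empty clause, we can thus always move to a premise that is safe for both. This walk ends in a contradiction to Point 2. ∎

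## B Proofs for Section 3

*Proof of Lemma 4.* We use the parameters
$$L=\lceil\log n\rceil+2,\qquad M=4L^2,\qquad \rho=\lceil\log(4MS)\rceil,$$
$$m=(4L+4)\rho,\qquad \delta=3m+\rho,\qquad w=(2L+1)\delta,\qquad W=Mw.$$
As $S\ge n\ge2$, we have $\rho=O(\log S)$ and $W=O(\log^4n\cdot\log S)$.

Let $U=\bigcup\mathcal F$. Keeping one set for each element of $U$, we may assume that $|\mathcal F|\le n$ and $\emptyset\notin\mathcal F$. Write $z_{h,a}$ for the $z$-variables of $p_h$, and $u_{h,a}$ for those of tooth $h$. We call both kinds *outer* variables. Write $\chi_h$ for the formula $\psi_i$ of tooth $h$. Its non-outer variables are *private* to $h$, and different teeth have disjoint private variables.

Suppose that $U$ is not plausible at the root. Restrict $\psi_{p_W}[U]$ by applying (L3) at $p_1,\ldots,p_W$ and (L2) with the label $\bot$ at $p_0$. What remains are the formulas $\chi_h$ and the *spine clauses*. The latter are consequences of equivalences
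$$z_{h,a}\leftrightarrow(z_{h-1,a}\vee u_{h,a}),\tag{1}$$
restricted by $z_0:=\emptyset$ and $z_W:=U$. This formula has a refutation $\pi$ of length at most $S$, which we may assume to use only outer and private variables that are still unassigned.

For every $h$ and every $X\in\mathcal F\cup\{\emptyset\}$, the formula $\chi_h[X]$ is $S$-hard. Apply Lemma 2, with the private variables of $h$ as $V$, to mark the clauses of $\pi$ that are safe for $\chi_h[X]$.

Divide the positions $1,\ldots,W$ into $M$ *blocks*, where block $t$ consists of $(t-1)w+1,\ldots,tw$. All its positions except $tw$ are *interior*. We will assign a subfamily $\mathcal F_t\subseteq\mathcal F$ to block $t$. Let $Y_t$ be the union of all sets in $\mathcal F_1,\ldots,\mathcal F_t$, with $Y_0=\emptyset$.

For a clause $K$ of $\pi$, the *$(K,t)$-list* consists of the pairs $(h,a)$ such that $h$ is interior in block $t$ and $\neg z_{h,a}\in K$. It is sorted by increasing $h$, with ties broken in a fixed way. A *$(K,t)$-run* is a sequence $X_1,X_2,\ldots$ of sets from $\mathcal F$ such that, for each $j$, the list has an entry whose individual lies outside $Y_{t-1}\cup X_1\cup\cdots\cup X_{j-1}$, and $X_j$ contains the individual of the first such entry. The sets in a run are distinct.

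**Claim 1.** There are pairwise disjoint subfamilies $\mathcal F_1,\ldots,\mathcal F_M$ such that $Y_M=U$ and, for all $K\in\pi$ and all $t$, no $(K,t)$-run of length $\rho$ consists of sets from $\mathcal F_t$.

*Proof of Claim 1.* We proceed in $L$ phases, with parameters $D=2^{L-1},\ldots,2,1$ in this order. Each phase has $4L$ rounds, so there are $M$ rounds in total. In each round of phase $D$, sample every set of $\mathcal F$ independently with probability $1/(2D)$. Let $\mathcal F_t$ consist of the sets sampled for the first time in round $t$.

The *frequency* of an individual is the number of sets of $\mathcal F$ that contain it. Each $a\in U$ has its frequency in $(D/2,D]$ for exactly one phase $D$. The probability that this phase samples no set containing $a$ is at most
$$\exp\Big(-\frac1{2D}\cdot\frac D2\cdot4L\Big)=\exp(-L).$$
So, except with probability $n\exp(-L)\le1/4$, every $a\in U$ is covered by the end of its phase. In that case $Y_M=U$, and for every round $t$ of a phase $D$,

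$(*)$ all individuals outside $Y_{t-1}$ have frequency at most $D$.

Fix $K$ and $t$, and condition on any outcome of the earlier rounds for which $(*)$ holds at $t$. An initial part of a run determines the next entry, so it has at most $D$ continuations. There are thus at most $D^\rho$ runs of length $\rho$. Each is sampled entirely in round $t$ with probability $(2D)^{-\rho}$. Summing over all $K$ and $t$, the total probability of failure is at most $1/4+SM2^{-\rho}\le1/2$. ◁

Fix such subfamilies, and let $\mathcal F^*$ be their union. A *filling* $\alpha$ maps each position in block $t$ to a member of $\mathcal F_t\cup\{\emptyset\}$, for all $t$. It gives values to the outer variables as follows:
$$u_h:=\alpha(h),\qquad z_{tw}:=Y_t,\qquad z_h:=Y_{t-1}\cup\bigcup_{(t-1)w<h'\le h}\alpha(h')\quad\text{for $h$ interior in block $t$.}$$
These values agree with $z_0:=\emptyset$ and $z_W:=U$. They satisfy (1), except possibly at the ends of blocks. We say that $\alpha$ *falsifies* $K\in\pi$ if it makes all outer literals of $K$ false and $K$ is safe for $\chi_h[\alpha(h)]$ for every $h$.

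Let $X\in\mathcal F_t$. A position $h$ of block $t$ is *open for $X$ in $K$* if

- **(O1)** $K$ is safe for $\chi_h[X]$;
- **(O2)** $u_h:=X$ makes all literals of $K$ over the variables $u_{h,a}$ false; and
- **(O3)** $K$ has no positive literal $z_{h',a}$ with $a\in X$ and $h\le h'<tw$.

Let $H_X(K)$ be the set of these positions. The definitions give
$$\text{if $\alpha$ falsifies $K$ and $\alpha(h)=X\in\mathcal F^*$, then }h\in H_X(K).\tag{2}$$

**Claim 2.** Let $\alpha$ falsify $K$. Then one can *pin* fewer than $\rho$ positions in each block such that the following holds. If any number of unpinned positions $h$ are overwritten, each by a set $X$ with $h\in H_X(K)$, then the new filling still falsifies $K$.

*Proof of Claim 2.* Scan the $(K,t)$-list in order. At an entry $(h,a)$, do nothing if $a$ lies in $Y_{t-1}$ or in the set at an already pinned position of block $t$. Otherwise, since $\alpha$ makes $z_{h,a}$ true, there is a position $h'\le h$ in block $t$ with $a\in\alpha(h')$. Pin it.

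The sets at the pinned positions form a run from $\mathcal F_t$, so there are fewer than $\rho$ of them. As the list is sorted, every entry $(h,a)$ with $a\notin Y_{t-1}$ has a pinned position $h'\le h$ in block $t$ with $a\in\alpha(h')$.

Now overwrite as in the claim. Negative literals $\neg z_{h,a}$ at interior positions stay false because of the pins. Positive ones stay false by (O3). The values of the $z$-variables at the ends of blocks do not depend on the filling. The $u$-literals stay false by (O2), and safety is preserved by (O1). ◁

Next, we choose a positive integer $\theta_X$ for each $X\in\mathcal F^*$. Call $X$ *heavy in $K$* if $|H_X(K)|<\theta_X+\delta$, and call $K$ *wide* if at least $m$ sets are heavy in it. Fix a linear order on $\mathcal F^*$. Let $\mathcal Z(K)$ consist of the first $m$ heavy sets if $K$ is wide, and of all heavy sets otherwise. The *weight* of a wide clause $K$ is
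$$\prod_{X\in\mathcal Z(K)}\min\{1,\ |H_X(K)|/\theta_X\}.$$

**Claim 3.** The numbers $\theta_X$ can be chosen so that no set is heavy in the empty clause and the wide clauses of $\pi$ have total weight less than $1$.

*Proof of Claim 3.* Let $\theta_X=2\delta\lambda_X$, where the $\lambda_X$ are independent positive integers with $\Pr[\lambda_X>j]=2^{-j}$ for all integers $j\ge0$. Except with probability $n2^{-L}\le1/4$, all $\lambda_X$ are at most $L$, and hence $\theta_X+\delta\le w$. In the empty clause, all $w$ positions of the block of $X$ are open for $X$, so then no set is heavy in it.

For every real $x$, we have $\Pr[\theta_X>x+2\delta]\ge\frac12\Pr[\theta_X>x]$. Fix $K$ and note that the sets $H_X(K)$ do not depend on the random choices. Condition on which sets are heavy in $K$. This determines $\mathcal Z(K)$ and keeps the $\theta_X$ independent. For a heavy set $X$, the condition is $\theta_X>|H_X(K)|-\delta$. With conditional probability at least $1/2$, we therefore have $\theta_X>|H_X(K)|+\delta$, and then
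$$\frac{|H_X(K)|}{\theta_X}\le\frac w{w+\delta}=1-\frac1{2L+2}.$$
If $K$ is wide, its conditional expected weight is thus at most
$$\Big(1-\frac1{4L+4}\Big)^m\le\exp(-\rho)\le\frac1{4S}.$$
The expected total weight is at most $1/4$. By Markov's inequality, the total weight is at least $1$ with probability at most $1/4$. So both requirements hold with probability at least $1/2$. ◁

Fix such numbers. Let $\mathcal R$ be the space of real polynomials in variables $\xi_X$, for $X\in\mathcal F^*$, that have degree less than $\theta_X$ in each $\xi_X$. For $G\in\mathcal R$ and a partial map $\beta$ from $\mathcal F^*$ to positions, let $G|_\beta$ be the polynomial obtained by substituting $\beta(X)$ for $\xi_X$ wherever $\beta$ is defined.

**Claim 4.** There is a nonzero $G\in\mathcal R$ such that $G|_\beta=0$ for every wide $K\in\pi$ and every $\beta$ with domain $\mathcal Z(K)$ that satisfies $\beta(X)\in H_X(K)$ for all $X\in\mathcal Z(K)$.

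*Proof of Claim 4.* Let $K$ be wide. For each $X\in\mathcal Z(K)$, choose $H'_X\subseteq H_X(K)$ of size $\min\{|H_X(K)|,\theta_X\}$. It suffices to require $G|_\beta=0$ for $\beta\in\prod_XH'_X$. Indeed, a polynomial of degree less than $\theta_X$ in $\xi_X$ that vanishes for $\theta_X$ values of $\xi_X$ vanishes for all values, and this can be applied to one variable at a time.

Each such $\beta$ imposes $\prod_{X\notin\mathcal Z(K)}\theta_X$ homogeneous linear equations on the coefficients of $G$. The number of equations for $K$ is therefore its weight times $\dim\mathcal R=\prod_X\theta_X$. By Claim 3, there are fewer than $\dim\mathcal R$ equations in total. ◁

Call $K\in\pi$ *good* if there are a filling $\alpha$ that falsifies $K$ and a map $\beta$ from $\mathcal Z(K)$ to positions such that $G|_\beta\ne0$ and $\alpha(\beta(X))=X$ for all $X\in\mathcal Z(K)$. By (2) and Claim 4, a good clause is not wide. The empty clause is good, as witnessed by any filling and the empty map.

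**Claim 5.** If a good clause $K$ has premises $K_0,K_1$, then one of them is good.

*Proof of Claim 5.* Let $\alpha,\beta$ witness that $K$ is good, and pin positions as in Claim 2. We treat the sets $X\in(\mathcal Z(K_0)\cup\mathcal Z(K_1))\setminus\mathcal Z(K)$ one after the other. There are at most $2m$ of them.

Since $K$ is not wide, $X$ is not heavy in $K$, and so $|H_X(K)|\ge\theta_X+3m+\rho$. Hence at least $\theta_X$ positions of $H_X(K)$ are neither pinned nor in the range of the current map $\beta$. The nonzero polynomial $G|_\beta$ has degree less than $\theta_X$ in $\xi_X$. It therefore stays nonzero under $\xi_X=h$ for one of these positions $h$. Set $\beta(X)=h$ and $\alpha(h)=X$.

After all sets have been treated, $\alpha$ still falsifies $K$ by Claim 2. Moreover, $G|_\beta\ne0$, and $\alpha(\beta(X))=X$ on the domain of $\beta$. We show that $\alpha$ falsifies one of the premises.

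- If the pivot is an outer variable, choose the premise whose pivot literal is false under $\alpha$. By Point 3 of Lemma 2, it is safe for every $\chi_h[\alpha(h)]$.
- If the pivot is private to $h$, choose a premise that is safe for $\chi_h[\alpha(h)]$. It is safe for the formulas of all other teeth as well, and its outer literals occur in $K$.

Let $K_b$ be the chosen premise and let $\beta'$ be the restriction of $\beta$ to $\mathcal Z(K_b)$. As $G|_\beta$ is obtained from $G|_{\beta'}$ by further substitutions, $G|_{\beta'}\ne0$. So $K_b$ is good. ◁

By Claim 5, some good clause $K$ contains a clause $K'$ of the refuted formula. Let $\alpha,\beta$ witness that $K$ is good.

Suppose first that $K'$ belongs to $\chi_h$. Its outer literals are false under $u_h:=\alpha(h)$. So $K$ contains a clause of $\chi_h[\alpha(h)]$, which contradicts safety.

Hence $K'$ is a spine clause, and $\alpha$ violates the equivalence (1) that it comes from. This is possible only if $h=tw$ for some $t$ and
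$$(z_{h,a},\ z_{h-1,a},\ u_{h,a})=(1,0,0).$$
In particular, $a\in Y_t\setminus Y_{t-1}$. Both $(1,1,0)$ and $(1,0,1)$ satisfy (1), so $K'$ contains the positive literals $z_{tw-1,a}$ and $u_{tw,a}$.

Take $X\in\mathcal F_t$ with $a\in X$. No interior position is open for $X$ in $K$, by (O3), and position $tw$ is not open, by (O2). Thus $H_X(K)=\emptyset$ and $X$ is heavy in $K$. As $K$ is not wide, $X\in\mathcal Z(K)$. But then (2) gives $\beta(X)\in H_X(K)$, a contradiction. ∎

## C Proofs for Section 4

*Proof of Theorem 2.* The database has individuals $a_{\ell,p}$ for $0\le\ell\le d$ and $0\le p\le w$. We call $\ell$ the *level* of $a_{\ell,p}$. For each $1\le q\le w$, the database contains

- $A_q(a_{0,p})$ for all $p\ne q$, and
- $r_q(a_{\ell,p},a_{\ell-1,p'})$ for all $\ell\ge1$ and all $(p,p')\ne(q,0)$.

Let $P=\{a_{d,0}\}$ and $N=\{a_{d,p}\mid 1\le p\le w^e\}$. Define $t_0=2$ and $t_\ell=wt_{\ell-1}+1$, so that $2w^\ell\le t_\ell\le3w^\ell$. Put
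$$C_0=A_1\sqcap\cdots\sqcap A_w,\qquad C_\ell=\exists r_1.C_{\ell-1}\sqcap\cdots\sqcap\exists r_w.C_{\ell-1}.$$
By induction, $C_\ell$ has size $wt_\ell-1$, and on level $\ell$ it holds exactly at $a_{\ell,0}$. Hence $C_d$ fits if $e=1$, and $\exists r_1.C_{d-1}$ fits if $e=0$. In both cases, the concept has role depth $d$ and size $s=w^et_d-1$, which lies between $w^{d+e}$ and $3w^{d+e}$. It remains to prove Point 2 for this value of $s$, since that also shows that no smaller concept fits.

To obtain $\tau_k$, take any topology constraint that admits all shapes. Add variables $\sigma_{i,m}$ for $1\le m\le k+1$, meaning that the subtree at $i$ has at least $m$ nodes. An index above $k+1$ is read as $k+1$. Add the clauses
$$\sigma_{i,1},\qquad\neg\sigma_{i,k+1},\qquad\sigma_{i,m'}\to\sigma_{i,m}\quad(m<m'),$$
$$y_{1,i,j}\wedge\sigma_{j,m}\to\sigma_{i,m+1},\qquad y_{2,i,j}\wedge\sigma_{j,m}\wedge\sigma_{j+1,m'}\to\sigma_{i,m+m'+1}.$$
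In every tree, the true subtree sizes satisfy these clauses. So $\tau_k$ admits all shapes.

For each node $i$, level $\ell$, nonempty $J\subseteq\{1,\ldots,w\}$, and $b\in\{0,1\}$, we derive the clause
$$\Big(z_{i,a_{\ell,0}}=b\ \wedge\ \bigwedge_{p\in J}z_{i,a_{\ell,p}}\ne b\Big)\to\sigma_{i,\,|J|t_\ell-1}.\tag{3}$$
We treat the nodes in the order $k,\ldots,1$. Fix a label $v$ and successors for $i$, and assume the left-hand side of (3). The right-hand side then follows from (E3), from the $\sigma$-clauses, and from the clauses (3) for the successors, by the following cases.

- **$v$ has arity $0$.** The assumption forces $\ell=0$, $v=A_q$, and $J=\{q\}$ for some $q$. The conclusion is $\sigma_{i,1}$.
- **$v=\neg$.** Apply (3) to the successor with the same set $J$.
- **$v\in\{\sqcap,\sqcup\}$.** For each $p\in J$, one of the two successors has different values at $a_{\ell,0}$ and $a_{\ell,p}$. Partition $J$ into $J_1,J_2$ accordingly. If one part is empty, apply (3) to the other part. Otherwise, the subtree has at least $(|J_1|t_\ell-1)+(|J_2|t_\ell-1)+1=|J|t_\ell-1$ nodes.
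- **$v\in\{\exists r_q,\forall r_q\}$.** Individuals on level $0$ have no successors, so $\ell\ge1$. On level $\ell$, only $a_{\ell,q}$ has different $r_q$-successors from $a_{\ell,0}$, so $J=\{q\}$. The successors of these two individuals differ only in $a_{\ell-1,0}$. At the successor node, the value of $a_{\ell-1,0}$ must therefore differ from the values of all of $a_{\ell-1,1},\ldots,a_{\ell-1,w}$. By (3), the subtree at $i$ has at least $(wt_{\ell-1}-1)+1=t_\ell-1$ nodes.

Each case involves $O(w)$ variables: the guards, the $z$-variables of at most three nodes on two levels, and $O(w)$ of the $\sigma$-variables. A clause that follows from clauses over $\nu$ variables can be derived from them in at most $2^{\nu+1}$ steps. So (3), extended by the negated guards, can be derived in $2^{O(w)}$ steps.

There are $O(wk)$ choices of a label and successors, and the clauses (E2) remove the guards in $O(wk)$ further steps. As there are at most $k(d+1)2^{w+1}$ clauses (3), the total length is at most $(d+1)k^22^{O(w)}$.

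Finally, take (3) for $i=1$, $\ell=d$, $J=\{1,\ldots,w^e\}$, and $b=1$. Together with (E4), it yields $\sigma_{1,s}$. Since $s\ge k+1$, this is the variable $\sigma_{1,k+1}$, and one more step gives the empty clause. ∎
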